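\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bbm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Pfor}{P_{\mathrm{for}}}
\newcommand{\Ptree}{P_{\mathrm{tree}}}
\newcommand{\Pvrp}{P_{\mathrm{vrp}}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
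\title{Superexponential extension complexity of forests and routes represented by generalized subtour elimination constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ota showed that generalized subtour elimination constraints (GSECs) can represent families of forests and routes in which feasibility depends on how the customers of a component are connected. Examples arise from capacity constraints with signed demand scenarios. We determine how large an ideal linear formulation of such a family must be. For $n$ customers and at most $m$ scenarios, the worst-case extension complexity is $2^{\Theta(n\min\{m,\log n\})}$ for forests and $2^{\Theta(n\log(1+\min\{m,n\}))}$ for vehicle routing. Both reach $n^{\Theta(n)}$, the size of a list of all solutions, whereas the previously studied permutation invariant families have ideal formulations of size $2^{O(n)}$. The routing bound is attained by bike sharing rebalancing with one vehicle and several commodities. When $m$ exceeds an absolute constant, every relaxation of a hard instance whose size is below these bounds has an exponentially large integrality gap for some $0/1$ cost vector, and a gap bounded away from one for some metric cost vector. The results are unconditional. The hard instances use rational demands of polynomial encoding length.
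\end{abstract}

\noindent\textit{Keywords:} generalized subtour elimination constraints, extended formulations, network design, vehicle routing, bike sharing

\section{Introduction}
\label{section:intro}

Generalized subtour elimination constraints (GSECs) describe a routing or network design problem on $n$ customers with one variable per edge and about $2^n$ inequalities~\cite{laporte}. Ghosal et al.~\cite{ghosal} showed that GSECs apply to every downward closed and permutation invariant family of routes. Ota~\cite{ota} then characterized the families of forests that GSECs represent and found that permutation invariance can be relaxed. His main source of examples is the class of XOS functions, that is, capacity constraints for a set of demand scenarios whose entries may have either sign. This class contains the bike sharing rebalancing problem (BRP)~\cite{dellamico} and a robust capacitated minimum spanning tree problem.

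Ota also identified the strongest right-hand sides for the GSECs of a given family. Any further strengthening must use other inequalities or additional variables, and we ask how far this can go. In the permutation invariant case, dynamic programming over subsets gives an \emph{ideal} formulation, one that projects onto the convex hull of the solutions, of size $2^{O(n)}$. This is only polynomially larger than the GSEC formulation. We show that the same is not possible for Ota's larger class, and we find the correct size for every number of scenarios. Our contributions are the following.
\begin{itemize}
\item For forests with at most $m$ signed scenarios, the worst-case size of an ideal formulation is $2^{\Theta(n\min\{m,\log n\})}$ (Sections~\ref{section:upper} and~\ref{subsection:trees}). Thus, with $O(\log n)$ scenarios, listing all solutions is already optimal up to a constant factor in the exponent.
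\item For vehicle routing, the worst-case size is $2^{\Theta(n\log(1+\min\{m,n\}))}$, and it is attained by a single-vehicle BRP with at most $m/2$ commodities (Sections~\ref{section:upper} and~\ref{subsection:routes}). So routes need $n^{\Omega(1)}$ scenarios to reach the complexity that trees reach with $O(\log n)$.
\item Once $m$ exceeds an absolute constant, these lower bounds, for spanning trees and for single routes, also hold for approximate formulations. They hold for an exponentially large ratio under $0/1$ costs, and for some fixed ratio larger than one under metric costs (Section~\ref{subsection:main}).
\end{itemize}

The study of extension complexity goes back to Yannakakis~\cite{yannakakis}. After the work of Fiorini et al.~\cite{fiorini}, Rothvoss~\cite{rothvoss17} proved the bound $2^{\Omega(n)}$ for the matching and traveling salesman polytopes on $n$ vertices. This is tight for those polytopes, and we know of no larger lower bound for a family represented by GSECs. The counting method of~\cite{rothvoss13} gives at most $2^{O(n)}$ here, since there are at most $n^{2^n}$ choices of right-hand sides. Our proof instead lifts a lower bound for parity equations, following Chan et al.~\cite{clrs}, G\"o\"os et al.~\cite{glmwz,gjw} and Kothari et al.~\cite{kmr}. Exponential lower bounds that also cover semidefinite formulations have appeared recently~\cite{kothari-lin,bounded-independence}.

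We need a lifting statement whose exponent grows linearly with the block length, starting from constant block length. The theorem of~\cite{kmr} requires blocks of at least a large multiple of $\log N$ bits for $N$ variables, so we include a proof of the version that we use. We make no priority claim for that step. The new part is the encoding of a linear number of blocks with $n$ customers and few scenarios, together with the matching upper bounds.

\medskip
\noindent\textbf{Notation:} Throughout, $G=(V,E)$ is the complete graph on $n$ customers, and $G_0=(V\cup\{0\},E_0)$ is the complete graph that also contains the depot $0$. We write $w(S)=\sum_{v\in S}w_v$, we denote by $E(S)$ the edges inside $S$, and $\one_F$ is the incidence vector of the edges of $F$. The \emph{extension complexity} $\xc(K)$ of a polyhedron $K$ is the least number of inequalities in a system of linear inequalities and equations whose solution set projects onto $K$. For a function $\varphi$ on a finite set, $\bar\varphi$ is its mean, $\varphi[S]$ is its mean over a subset $S$, and $\|\varphi\|$ is the square root of the mean of $\varphi^2$. The Euclidean length of a vector $u$ is $|u|$. Logarithms have base two, and all constants in asymptotic notation are absolute.

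\section{Generalized subtour elimination constraints and signed scenarios}
\label{section:setup}

We first recall the families of~\cite[Section~5]{ota}, with the capacity scaled to one.

\begin{definition}
A \emph{scenario} is a vector $w\in\Q^V$ with $w_v\le1$ for all $v\in V$. Let $W$ be a finite set of scenarios. A tree $T\subseteq G$ is \emph{$W$-feasible} if $w(V(T'))\le1$ for every $w\in W$ and every subtree $T'\subseteq T$. We denote by $\mc F_W$ the family of forests whose components are all $W$-feasible.
\end{definition}

The function $g_W(S)=\max\{w(S):w\in W\cup\{0\}\}$ is XOS and satisfies $0\le g_W(S)\le|S|$. By~\cite[Proposition~3]{ota}, the incidence vectors of $\mc F_W$ are exactly the vectors $x\in\{0,1\}^E$ that satisfy the GSECs
\[
x(E(S))\le|S|-\max\{1,\lceil g_W(S)\rceil\},\qquad\forall\,\emptyset\subsetneq S\subseteq V.
\]
Let $\Pfor(W)$ be the convex hull of these vectors, and let $\Ptree(W)$ be its face spanned by the $W$-feasible spanning trees of $G$.

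A routing solution with $k$ vehicles consists of $k$ disjoint $W$-feasible paths that cover $V$, with both ends of each path joined to the depot. A path with one customer uses its depot edge twice. We write $\Pvrp(W,k)\subseteq\R^{E_0}$ for the convex hull of the edge vectors of these solutions. They are the integer points of the formulation that combines the GSECs above with the usual degree constraints and bounds.

Two special cases are relevant. Suppose first that $W=-W$. By~\cite[Proposition~4]{ota}, a path is then $W$-feasible if and only if, for each pair $\{w,-w\}$, some initial load keeps the accumulated demand $w$ within $[0,1]$ along the path. This is the BRP with one commodity, carried in its own compartment, for each pair.

Suppose next that all scenarios are nonnegative, as in robust capacitated problems. Then the feasibility of a tree depends only on its vertex set. More generally, we call a family of trees (or of paths) \emph{vertex-consistent} if membership of a tree (or path) depends only on its vertex set. For paths, this is the permutation invariance of~\cite{ghosal}.

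The next example, a form of~\cite[Example~1]{ota}, shows how signs control the order of visits.

\begin{example}
\label{example:between}
Let $w$ equal $1$ on two customers $u$ and $u''$, equal $-1$ on a third customer $u'$, and vanish elsewhere. A Hamiltonian path of $G$ is $\{w,-w\}$-feasible if and only if it visits $u'$ between $u$ and $u''$.\qed
\end{example}

\section{Upper bounds via dynamic programming}
\label{section:upper}

All our formulations come from one principle, essentially due to Martin et al.~\cite{martin}.

\begin{definition}
A \emph{scheme} consists of a finite ordered set of states, one of which is \emph{final}, and a finite set of rules. A rule $r$ has a head state, a list of at most two tail states that precede the head, and a vector $v_r$. The head of $r$ \emph{generates} every sum of $v_r$ and one vector generated by each tail of $r$.
\end{definition}

\begin{lemma}
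\label{lemma:scheme}
If the final state generates at least one vector, then the convex hull of the vectors that it generates has extension complexity at most the number of rules.
\end{lemma}
\begin{proof}
Take a variable $\zeta_r\ge0$ for each rule, and set $x=\sum_r\zeta_rv_r$. For each state $p$, let $\zeta(p)$ be the sum of $\zeta_r$ over the rules with head $p$. Require that $\zeta(p)$ equal the sum of $\zeta_r$ over all occurrences of $p$ as a tail, plus one if $p$ is final. Counting the rules used to generate a vector gives a solution of this system.

Conversely, take any solution. Starting from the final state, expand each occurrence of a state $p$ by a rule $r$ with head $p$, chosen with probability $\zeta_r/\zeta(p)$. Every state reached has $\zeta(p)>0$. By downward induction along the order, the expected number of occurrences of $p$ is $\zeta(p)$. Hence rule $r$ is used $\zeta_r$ times in expectation, and $x$ is the expectation of a generated vector.
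\end{proof}

\begin{proposition}
\label{prop:upper}
Let $W$ be a set of at most $m$ scenarios, where $m\ge1$ and $n\ge2$, and let $k$ be such that $\Pvrp(W,k)\ne\emptyset$. Then:
\begin{enumerate}[(a)]
\item $\xc(\Pfor(W))\le2^{O(n\min\{m,\log n\})}$;
\item $\xc(\Pvrp(W,k))\le2^{O(n\log(1+\min\{m,n\}))}$; and
\item both polytopes have extension complexity $2^{O(n)}$ if the $W$-feasible trees (respectively, paths) are replaced by any vertex-consistent family that contains the single vertices and is closed under taking subtrees.
\end{enumerate}
\end{proposition}
\begin{proof}
There are $2^{O(n\log n)}$ forests and routing solutions, and the extension complexity of a polytope is at most its number of vertices. It therefore suffices to prove the bound $2^{O(nm)}$ in~(a), and to assume $m\le n$ in~(b).

\smallskip\noindent\textbf{Forests.}
The \emph{signature} of a $W$-feasible tree $T$ with root $v$ is $(V(T),v,\ell)$, where $\ell_w$ is the largest $w$-weight of a subtree that contains $v$. Each $\ell_w$ equals $w(S)$ for some $S\subseteq V$, so there are at most $n2^{n(m+1)}$ signatures. We take these as states. The signature of a single vertex is the head of a rule with no tails and the zero vector.

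Consider disjoint feasible trees with signatures $(S_1,v_1,\ell^1)$ and $(S_2,v_2,\ell^2)$. Join them by the edge $v_1v_2$ and keep the root $v_1$. The largest weight of a subtree that contains $v_1$ becomes
\[
\ell_w=\ell^1_w+\max\{0,\ell^2_w\}.
\]
Every new subtree contains $v_1$, so the joined tree is feasible if and only if $\ell_w\le1$ for all $w\in W$. In that case we add a rule with head $(S_1\cup S_2,v_1,\ell)$, the two signatures as tails, and vector $\one_{v_1v_2}$. Every feasible rooted tree with an edge arises from such a join. Thus each signature generates exactly the trees that have this signature.

To assemble forests, add a state for every $U\subseteq V$. The state $\emptyset$ generates zero, and $V$ is final. For each signature $(S,v,\ell)$ with $S\subseteq U$, add a rule with head $U$, tails $U\setminus S$ and $(S,v,\ell)$, and the zero vector. There are $2^{O(nm)}$ rules in total, and Lemma~\ref{lemma:scheme} gives~(a).

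\smallskip\noindent\textbf{Routes.}
Root each path at its last vertex. The rule for a single vertex $v$ now has vector $\one_{0v}$. We replace the joins by rules with one tail that append a new last vertex $v_1$ to a path ending at $v_2$; they use the formula above with $\ell^1_w=w_{v_1}$. The assembling states also record the number of paths, and each assembling rule adds the edge from the root to the depot.

For a path, $\ell_w=w(S_w)$ for a suffix $S_w$, and these suffixes are nested. The signature is therefore determined by the root, an ordering of $W$ by $|S_w|$, and one of $m+2$ values for each customer. This value says that the customer is not on the path, or it gives the number of suffixes that contain the customer. So there are at most $n\,m!\,(m+2)^n\le n(m+2)^{2n}$ signatures, which gives~(b).

\smallskip\noindent\textbf{Vertex-consistent families.}
Use the signatures $(S,v)$, and allow a join or an extension whenever the resulting vertex set is feasible. There are at most $n2^n$ signatures, which gives~(c).
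\end{proof}

\section{Polytopes that encode parity equations}
\label{section:parity}

This section gives a sufficient condition for a polytope to have no small relaxation with a bounded integrality gap. We use two known results. The first is due to Grigoriev~\cite{grigoriev} and Schoenebeck~\cite{schoenebeck}, and is obtained from a random system.

\begin{fact}
\label{fact:xor}
There are an integer $D\ge1$ and a constant $\delta>0$ such that, for all sufficiently large $N$, there is a system of $M=DN$ equations
\begin{equation}
\label{eq:system}
z_{j(t,1)}+z_{j(t,2)}+z_{j(t,3)}=d_t,\qquad t\in[M],
\end{equation}
in $z\in\F_2^N$ with the following properties. The number $\viol(z)$ of violated equations is at least $M/3$ for every $z$. Moreover, there is a linear functional $\tilde\Ex$ on the real functions on $\{0,1\}^N$ of degree at most $2\delta N$ such that $\tilde\Ex1=1$, $\tilde\Ex\viol=0$, and $\tilde\Ex p^2\ge0$ whenever $\deg p\le\delta N$.
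\end{fact}

The second is the dual form of Grothendieck's inequality, with Krivine's bound $K_G<2$~\cite{krivine}.

\begin{fact}
\label{fact:grothendieck}
For finite families of vectors $u_i$ and $v_j$ of Euclidean length at most one, there are jointly distributed random signs $s_i,s'_j\in\{-1,1\}$ such that $u_i^\T v_j=2\,\Ex[s_is'_j]$ for all $i$ and $j$.
\end{fact}

Fix a system as in Fact~\ref{fact:xor}, with $\delta N\ge3$, and an even \emph{block length} $b\ge8$. Let $Y=\F_2^b$, and let $X$ be the set of nonconstant affine functions $Y\to\F_2$. For $\xi\in X^N$ and $y\in Y^N$, write $\xi(y)=(\xi_1(y_1),\dots,\xi_N(y_N))$. In our applications, a solution stores $y$ and the cost vector stores $\xi$, much as in~\cite{gjw}.

\begin{definition}
\label{def:encoding}
A polytope $P$ \emph{encodes} system~\eqref{eq:system} with block length $b$ if there are a set $Y_0\subseteq Y^N$ with $|Y_0|\ge2^{-2M}|Y|^N$, points $x^y\in P$ for $y\in Y_0$, cost vectors $c^\xi$ with entries in $\{0,1\}$ for $\xi\in X^N$, and a number $\nu\in\{1,2\}$ such that
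\begin{enumerate}[(E1)]
\item $(c^\xi)^\T x\ge M/3$ for all $\xi\in X^N$ and $x\in P$; and
\item $(c^\xi)^\T x^y=\nu\viol(\xi(y))$ for all $\xi\in X^N$ and $y\in Y_0$.
\end{enumerate}
\end{definition}

\subsection{A decomposition into conjunctions}

Let $B\subseteq Y$ be a uniformly random affine subspace of dimension $b/2$. For $\varepsilon\in\{0,1\}$, let $X_\varepsilon$ be the set of functions in $X$ that equal $\varepsilon$ on all of $B$. Then $|X_\varepsilon|=2^{b/2}-1$. Define $\tau$ by $\tau^3=1/(2^{b/2}-1)$, so that $\tau\le1/2$. Random rectangles such as $X_\varepsilon\times B$ are used in~\cite{cklm}.

\begin{claim}
\label{claim:sampling}
For $\varphi:X\to\R$, the random variable $\varphi[X_\varepsilon]$ has mean $\bar\varphi$ and variance at most $\tau^3\|\varphi\|^2$. The same holds for $\psi[B]$, for every $\psi:Y\to\R$.
\end{claim}
\begin{proof}
The affine group of $Y$ preserves the distribution of $B$. It acts transitively on $X$, and on the ordered pairs of functions in $X$ with distinct linear parts. Distinct members of $X_\varepsilon$ have distinct linear parts. Hence a random member of $X_\varepsilon$ is uniform on $X$, and two distinct random members form a uniform pair with distinct linear parts.

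Subtracting $\bar\varphi$ does not increase $\|\varphi\|$, so assume that $\bar\varphi=0$. Let $\varphi^*(u)$ be the mean of $\varphi$ over the two functions with linear part $u$. Since $\sum_u\varphi^*(u)=0$, we have $\sum_{u\ne u'}\varphi^*(u)\varphi^*(u')\le0$. Thus the cross terms in $\Ex\,\varphi[X_\varepsilon]^2$ have a nonpositive sum, and the variance is at most $\|\varphi\|^2/|X_\varepsilon|$. The argument for $\psi$ is the same, because the group is transitive on points and on ordered pairs of distinct points, and $|B|\ge|X_\varepsilon|$.
\end{proof}

Let $\mu_\varepsilon$ be the distribution of a uniform element of $X_\varepsilon\times B$. For $z\in\{0,1\}^N$, let $\mu_z=\mu_{z_1}\times\dots\times\mu_{z_N}$. If $(\xi,y)$ is drawn from $\mu_z$, then $\xi(y)=z$ and $y$ is uniform on $Y^N$. For functions $\Phi$ on $X^N$ and $\Psi$ on $Y^N$, define
\[
\langle\Phi,\Psi\rangle_z=\Ex_{(\xi,y)\sim\mu_z}[\Phi(\xi)\Psi(y)].
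\]
For a single coordinate, $\langle\varphi,\psi\rangle_\varepsilon=\Ex\bigl[\varphi[X_\varepsilon]\,\psi[B]\bigr]$.

Fix finite collections of nonnegative functions $\varphi$ on $X$ and $\psi$ on $Y$. We say that a function $H(\varphi,\psi)$ on these collections has \emph{norm at most $\eta$} if $H(\varphi,\psi)=p(\varphi)^\T p'(\psi)$ for \emph{nonnegative} vectors with $|p(\varphi)|^2\le\eta\|\varphi\|^2$ and $|p'(\psi)|^2\le\eta\|\psi\|^2$. The maps $p$ and $p'$ need not be linear. This is a nonnegative version of the factorization norm of~\cite{linial}. Bounds on the norm add under sums, by concatenating vectors. By rescaling, $|p(\varphi)|\le\eta_1\|\varphi\|$ and $|p'(\psi)|\le\eta_2\|\psi\|$ imply norm at most $\eta_1\eta_2$.

\begin{lemma}
\label{lemma:one}
There are $H$ of norm at most $1$ and $H_0,H_1$ of norm at most $7\tau$ such that $\langle\varphi,\psi\rangle_\varepsilon=H(\varphi,\psi)+H_\varepsilon(\varphi,\psi)$ for both values of $\varepsilon$.
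\end{lemma}
\begin{proof}
Call $\varphi$ \emph{flat} if $\bar\varphi>\tau\|\varphi\|$, and similarly for $\psi$. Set $H(\varphi,\psi)=(1-2\tau)\bar\varphi\bar\psi$ if both functions are flat, and $H(\varphi,\psi)=0$ otherwise. Then $H$ has norm at most $1$. We split $H_\varepsilon=\langle\cdot,\cdot\rangle_\varepsilon-H$ into three parts, each extended by zero outside its case. We regard a random variable as a vector indexed by the outcomes, with each entry multiplied by the square root of its probability.

\smallskip\noindent\textbf{Case $\varphi$ is not flat:}
Take $p(\varphi)=\varphi[X_\varepsilon]$ and $p'(\psi)=\psi[B]$. Claim~\ref{claim:sampling} gives $|p(\varphi)|^2\le(\tau^2+\tau^3)\|\varphi\|^2$, and Jensen's inequality gives $|p'(\psi)|\le\|\psi\|$. This part has norm at most $\sqrt2\,\tau$.

\smallskip\noindent\textbf{Case $\varphi$ is flat and $\psi$ is not:}
By the same argument, this part has norm at most $\sqrt2\,\tau$.

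\smallskip\noindent\textbf{Case both are flat:}
Let $u_\varphi=\varphi[X_\varepsilon]/\bar\varphi-1$ and $v_\psi=\psi[B]/\bar\psi-1$. These random variables have mean zero, so $\langle\varphi,\psi\rangle_\varepsilon=\bar\varphi\bar\psi(1+u_\varphi^\T v_\psi)$. By Claim~\ref{claim:sampling} and flatness, $|u_\varphi|^2$ and $|v_\psi|^2$ are at most $\tau$. Fact~\ref{fact:grothendieck} gives random signs with $u_\varphi^\T v_\psi=2\tau\,\Ex[s_\varphi s'_\psi]$. Therefore
\[
H_\varepsilon(\varphi,\psi)=2\tau\bar\varphi\bar\psi\,\Ex[1+s_\varphi s'_\psi]
=4\tau\bar\varphi\bar\psi\sum_{s\in\{-1,1\}}\Pr[s_\varphi=s\text{ and }s'_\psi=s].
\]
This is the inner product of two nonnegative vectors with squared lengths $4\tau\bar\varphi^2$ and $4\tau\bar\psi^2$, so this part has norm at most $4\tau$.

\smallskip
The lemma follows because $4+2\sqrt2<7$.
\end{proof}

A \emph{conjunction} $C$ is the indicator function on $\{0,1\}^N$ of the event that some $|C|$ coordinates take prescribed values. Set $\lambda=1/(14\tau)$. The next statement is of the kind proved in~\cite{glmwz,kmr}. As in~\cite{kaibel}, we remove one coordinate at a time.

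\begin{lemma}
\label{lemma:tensor}
For all $\Phi:X^N\to\R_+$ and $\Psi:Y^N\to\R_+$, there are coefficients $\alpha_C\ge0$ such that $\langle\Phi,\Psi\rangle_z=\sum_C\alpha_CC(z)$ for all $z$, and
\[
\sum_C\alpha_C\lambda^{|C|}\le2^N\|\Phi\|\,\|\Psi\|.
\]
\end{lemma}
\begin{proof}
We use induction on $N$; the case $N=0$ is trivial. Write $z=(z',z_N)$, and apply Lemma~\ref{lemma:one} to the functions $\Phi(\xi',\cdot)$ and $\Psi(y',\cdot)$, for $\xi'\in X^{N-1}$ and $y'\in Y^{N-1}$. This gives
\[
\langle\Phi,\Psi\rangle_z=\Ex_{(\xi',y')\sim\mu_{z'}}\bigl[(H+H_{z_N})(\Phi(\xi',\cdot),\Psi(y',\cdot))\bigr].
\]
Consider any one of $H$, $H_0$ and $H_1$, with norm at most $\eta$ and maps $p$ and $p'$. Let $\Phi_i(\xi')=p_i(\Phi(\xi',\cdot))$ and $\Psi_i(y')=p'_i(\Psi(y',\cdot))$. These functions are nonnegative, and the corresponding expectation is $\sum_i\langle\Phi_i,\Psi_i\rangle_{z'}$. Moreover, $\sum_i\|\Phi_i\|^2\le\eta\|\Phi\|^2$ and $\sum_i\|\Psi_i\|^2\le\eta\|\Psi\|^2$. By induction and the Cauchy--Schwarz inequality, this expectation is a nonnegative combination of conjunctions in $z'$ with $\sum_C\alpha_C\lambda^{|C|}\le2^{N-1}\eta\|\Phi\|\|\Psi\|$.

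The conjunctions that come from $H_\varepsilon$ receive the additional condition $z_N=\varepsilon$, which costs a factor $\lambda$. The total is at most $2^{N-1}(1+2\cdot7\tau\lambda)\|\Phi\|\|\Psi\|=2^N\|\Phi\|\|\Psi\|$.
\end{proof}

\subsection{Relaxations of an encoding}

\begin{proposition}
\label{prop:transfer}
There is an absolute constant $b_0$ with the following property. Suppose that $P$ encodes system~\eqref{eq:system} with block length $b\ge b_0$, and let $K\supseteq P$ be a polyhedron. Then, for some $\xi\in X^N$,
\[
\inf_{x\in K}(c^\xi)^\T x\le(\xc(K)+1)\,2^{-\delta Nb/8}.
\]
\end{proposition}
\begin{proof}
Let $r=\xc(K)$ and $\theta=\min_\xi\inf_{x\in K}(c^\xi)^\T x$. We may assume that $\theta>0$. We first apply the factorization argument of~\cite{yannakakis,braun}. Take an extended formulation of $K$ with $r$ inequalities and choose a lift of each $x^y$. By Farkas' lemma, on this formulation $(c^\xi)^\T x-\theta$ is a nonnegative combination of the $r$ slacks and the constant $1$. Hence, by~(E2), there are nonnegative functions $\Phi_i$ and $\Psi_i$ with
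\[
\sum_{i=0}^r\Phi_i(\xi)\Psi_i(y)=
\begin{cases}\nu\viol(\xi(y))-\theta,&\text{if }y\in Y_0,\\0,&\text{otherwise.}\end{cases}
\]
Every term is at most $2M$ for all $\xi$ and $y$, so $\|\Phi_i\|\|\Psi_i\|\le2M$. Let $\pi=|Y_0|/|Y|^N$. Taking expectations under $\mu_z$ and using Lemma~\ref{lemma:tensor}, we obtain coefficients $\alpha_C\ge0$ with
\begin{equation}
\label{eq:conical}
\pi(\nu\viol(z)-\theta)=\sum_C\alpha_CC(z),\qquad
\sum_C\alpha_C\lambda^{|C|}\le(r+1)\,2M\,2^N.
\end{equation}

Let $\chi_S(z)=(-1)^{\sum_{j\in S}z_j}$. Define a linear functional $\Lambda$ on all real functions on $\{0,1\}^N$ by $\Lambda\chi_S=\tilde\Ex\chi_S$ if $|S|\le\delta N$, and $\Lambda\chi_S=0$ otherwise. Then $\Lambda1=1$ and $\Lambda\viol=0$. If $|C|\le\delta N$, then $\Lambda C=\tilde\Ex C^2\ge0$. Also, $\tilde\Ex(1\pm\chi_S)^2\ge0$ shows that $|\Lambda\chi_S|\le1$. The absolute values of the Fourier coefficients of a conjunction sum to one, so $\Lambda C\ge-1$ for every $C$.

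Choose $b_0$ so that $b\ge b_0$ implies $\lambda\ge2^{b/7}$ and $1+3D\le\delta b/56$. Applying $\Lambda$ to~\eqref{eq:conical} gives
\[
\pi\theta\le\sum_{|C|>\delta N}\alpha_C\le(r+1)\,2M\,2^N\lambda^{-\delta N}.
\]
Since $\pi\ge2^{-2M}$ and $2M\le2^M$, we get $\theta\le(r+1)2^{N+3M-\delta Nb/7}\le(r+1)2^{-\delta Nb/8}$.
\end{proof}

\section{Lower bounds for trees and routes}
\label{section:applications}

It remains to construct encodings with few customers and few scenarios. Let $A=Y^3$ and $q=|A|=8^b$. Throughout this section we assume that
\begin{equation}
\label{eq:parameters}
q\le N\qquad\text{and}\qquad n\ge35M.
\end{equation}
A triple $a=(a_1,a_2,a_3)\in A$ is \emph{diagonal} if $a_1=a_2=a_3$. For $y\in Y^N$ and $t\in[M]$, let $a^t(y)=(y_{j(t,1)},y_{j(t,2)},y_{j(t,3)})$. Given $\xi$, we say that $a$ \emph{violates} equation $t$ if $\sum_{i=1}^3\xi_{j(t,i)}(a_i)\ne d_t$. Thus $\viol(\xi(y))$ counts the equations $t$ that are violated by $a^t(y)$.

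Both constructions have an \emph{item} $p_j$ for each variable and an item $r_t$ for each equation. The position of an item in a solution selects a triple, and the scenarios check that these triples come from a single $y$. As in standard reductions to subset sum, large coefficients allow one scenario to perform many checks.

\subsection{Capacitated spanning trees with signed demands}
\label{subsection:trees}

\begin{proposition}
\label{prop:trees}
There is a set $W$ of at most $6b+3$ scenarios such that $\Ptree(W)$ encodes system~\eqref{eq:system} with block length $b$.
\end{proposition}
\begin{proof}
The customers are a root $o$, a \emph{hub} $h_a$ for each $a\in A$, the items $p_j$ and $r_t$, and enough dummy items to make $n$ customers. A \emph{hub tree} is a spanning tree in which every hub is adjacent to $o$, every item is a leaf attached to a hub, and every $p_j$ is attached to a hub with a diagonal triple. We begin with three scenarios:
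\begin{itemize}
\item $w^1$ is $2/3$ on the items and the root, and $-n$ on the hubs;
\item $w^2$ is $2/3$ on the hubs, $0$ on the items, and $-n$ on the root;
\item $w^3$ is $2/3$ on the items $p_j$ and the nondiagonal hubs, and $-n$ elsewhere.
\end{itemize}
A spanning tree is feasible for these scenarios if and only if it is a hub tree. Indeed, $w^1$ forces all neighbors of an item to be hubs. Scenario $w^2$ forbids edges between hubs, and it forbids an item from having two hubs as neighbors. So the items are leaves, and the remaining vertices form a star centered at $o$. Scenario $w^3$ gives the condition on $p_j$. Conversely, in a hub tree, every subtree either contains a vertex of weight $-n$ or contains at most one vertex of weight $2/3$.

Now fix $i\in[3]$ and $l\in[b]$. Define the \emph{bit} of $h_a$ to be the $l$th bit of $a_i$. In a hub tree, each item inherits the bit of its hub. Let $Z=\sum_{t\in[M]}2^t$. For $\varepsilon\in\{0,1\}$, add a scenario with weights
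\[
\frac{2^t}{Z}\ \text{ on }r_t,\qquad
\sum_{t:\,j(t,i)=j}\frac{2^t}{Z}\ \text{ on }p_j,\qquad
-2\ \text{ on each hub whose bit is not }\varepsilon,
\]
and weight zero elsewhere. The items have total weight $2$, and each has weight at most $1$.

In a hub tree, let $L_\varepsilon$ be the total weight of the items with bit $\varepsilon$. The root, the hubs with bit $\varepsilon$ and their items form a subtree of weight $L_\varepsilon$. Any subtree not contained in it is a single item or contains a hub of weight $-2$, and so has weight at most $1$. Hence the two scenarios hold if and only if $L_0\le1$ and $L_1\le1$. As $L_0+L_1=2$, this means $L_1=1$, that is,
\[
\sum_{t\in[M]}2^t\operatorname{bit}(r_t)=\sum_{t\in[M]}2^t\bigl(1-\operatorname{bit}(p_{j(t,i)})\bigr).
\]
Binary expansions are unique, so this holds if and only if $r_t$ and $p_{j(t,i)}$ have opposite bits for every $t$.

Let $W$ consist of $w^1,w^2,w^3$ and the scenarios for all $i$, $l$ and $\varepsilon$. Write $a^*$ for the bitwise complement of $a$. We have shown that the $W$-feasible spanning trees are exactly the hub trees in which, for some $y\in Y^N$, each $p_j$ is attached to $h_{(y_j,y_j,y_j)}$ and each $r_t$ is attached to $h_{a^t(y)^*}$. Such a tree exists for every $y$; let $x^y$ be the incidence vector of one.

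Let $c^\xi$ equal $1$ on the edges $r_th_{a^*}$ for which $a$ violates equation $t$, and $0$ on all other edges. Every feasible spanning tree associated with $y$ has cost $\viol(\xi(y))\ge M/3$. This proves (E1) and (E2), with $Y_0=Y^N$ and $\nu=1$.
\end{proof}

\subsection{Bike sharing rebalancing with several commodities}
\label{subsection:routes}

A route cannot attach many items to one hub. We instead divide the route into blocks and record a triple by the block in which an item is visited. The scenarios can inspect intervals of blocks, in the following sense.

\begin{definition}
Let $U$ be a set of \emph{ordinary} customers and let $L\ge1$. A \emph{placement} assigns each member of $U$ to one of the blocks $1,\dots,L$. A \emph{test} consists of an interval of blocks and a system of linear equations with integer coefficients in variables $\chi\in\R^U$. A placement \emph{passes} the test if the incidence vector of the customers in this interval satisfies the system.
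\end{definition}

We add $3L+3$ customers $s_i^-,s_i,s_i^+$, for $0\le i\le L$, called \emph{markers}. A \emph{standard path} of a placement has the form
\[
s_0^-,s_0,s_0^+,\ (\text{block }1),\ s_1^-,s_1,s_1^+,\ (\text{block }2),\ \dots,\ (\text{block }L),\ s_L^-,s_L,s_L^+,
\]
where each block is visited in any order.

\begin{lemma}
\label{lemma:tests}
For any $J$ tests, there is a set $W=-W$ of at most $4J+6L+6$ scenarios on the ordinary customers and the markers such that:
\begin{enumerate}[(a)]
\item every standard path of a placement that passes all tests is $W$-feasible; and
\item every $W$-feasible Hamiltonian path, suitably oriented, visits the markers in the order above and visits all of $U$ between $s_0$ and $s_L$. The placement whose $i$th block consists of the ordinary customers between $s_{i-1}$ and $s_i$ passes all tests.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the scenario of Example~\ref{example:between} for each of the $3L+1$ triples of consecutive markers. These scenarios force the order of the markers up to reversal. Standard paths satisfy them and their negatives.

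Add one more test, on the interval of all blocks, with the equations $\chi_v=1$ for all $v\in U$. Now consider any of the $J+1$ tests, on blocks $i,\dots,j$. Let $\Gamma$ be an integer that bounds the absolute residual of each of its equations over $\{0,1\}^U$. Multiplying the equations by distinct powers of $\Gamma+1$ and adding them gives one equation that is equivalent to the system on $\{0,1\}^U$. We write it as $\omega(I)=\omega_0$, for $I\subseteq U$, and scale it so that $|\omega_0|+\sum_{v\in U}|\omega_v|\le1/4$.

For each sign $\sigma\in\{-1,1\}$, take the scenario that equals $\sigma\omega$ on $U$, has
\[
w(s_{i-1})=\tfrac12,\qquad w(s_j)=\tfrac12-\sigma\omega_0,\qquad w(s_{i-1}^-)=w(s_j^+)=-\tfrac14,
\]
and vanishes on the other markers. If the markers are in order and $I$ is the set of ordinary customers between $s_{i-1}$ and $s_j$, then the subpath from $s_{i-1}$ to $s_j$ has weight $1+\sigma(\omega(I)-\omega_0)$. Feasibility for both signs therefore forces $\omega(I)=\omega_0$. This proves~(b).

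For~(a), take a standard path of a placement that passes the test. The subpath from $s_{i-1}$ to $s_j$ has weight exactly $1$. Any longer subpath containing it also contains $s_{i-1}^-$ or $s_j^+$, so its weight is at most $1+\frac14-\frac14$. Every other subpath has weight at most $\frac12+\frac14$. Finally, every subpath has weight at least $-\frac34$, so the path also satisfies the negative of the scenario. Let $W$ consist of these $3L+1+2(J+1)$ scenarios and their negatives.
\end{proof}

\begin{proposition}
\label{prop:routes}
There is a set $W=-W$ of at most $90\cdot8^b$ scenarios such that $\Pvrp(W,1)$ encodes system~\eqref{eq:system} with block length $b$.
\end{proposition}
\begin{proof}
For $y\in Y^N$, consider the numbers $n_a=|\{t:a^t(y)=a\}|$, for $a\in A$. They sum to $M$, so there are at most $2^{M+q}\le2^{2M}$ possible vectors $(n_a)$. Fix a most frequent one, and let $Y_0$ be the set of all $y$ that attain it. Then $|Y_0|\ge2^{-2M}|Y|^N$.

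\smallskip\noindent\textbf{Customers and blocks.}
For each item $u\in\{p_1,\dots,p_N,r_1,\dots,r_M\}$ and each \emph{stage} $i\in[3]$, create two ordinary customers $u^i$ and $\hat u^i$. For each $a\in A$, create $n_a+1$ further ordinary customers, the \emph{labels of type $a$}. For each pair $(i,a)\in[3]\times A$, there is a \emph{cell} made of two consecutive blocks, so $L=6q$. The cells are ordered by stage. Within stage $i$, they are ordered so that cells with equal $a_i$ are consecutive.

Including markers, this uses $6(N+M)+(M+q)+(18q+3)\le35M$ customers. We add labels of any type until there are $n$ customers.

\smallskip\noindent\textbf{Tests.}
We impose four kinds of tests.
\begin{enumerate}[(T1)]
\item The first block of cell $(i,a)$ contains only customers of the form $u^i$ and, if $i=1$, labels of type $a$. The second block contains only customers of the form $\hat u^i$. If $a$ is not diagonal, then neither block contains a copy of any $p_j$. This takes one test per block.
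\item For every item $u$, cell $(i,a)$ contains $u^i$ if and only if it contains $\hat u^i$. This takes one test per cell.
\item For $i\in\{1,2\}$ and $a\in A$, the interval from the second block of $(i,a)$ to the first block of $(i+1,a)$ satisfies
\[
\chi(\hat u^i)-\chi(u^i)=\chi(u^{i+1})-\chi(\hat u^{i+1})\qquad\text{for every item }u.
\]
\item For $i\in[3]$ and $y'\in Y$, the interval formed by the cells $(i,a)$ with $a_i=y'$ satisfies $\chi(r_t^i)=\chi(p_{j(t,i)}^i)$ for every $t\in[M]$.
\end{enumerate}
There are $J\le6q+3q+2q+q=12q$ tests. Lemma~\ref{lemma:tests} gives a set $W=-W$ with $|W|\le48q+36q+6\le90q$.

Tests (T1) and (T2) say that the labels of type $a$ lie in the first block of $(1,a)$, and that $u^i$ and $\hat u^i$ lie in the first and second block of one cell of stage $i$. For copies of $p_j$, this cell is diagonal. The interval in (T3) separates $u^i$ from $\hat u^i$ only if their cell is $(i,a)$. So the left-hand side in (T3) is $1$ if $u^i$ lies in $(i,a)$, and $0$ otherwise. Likewise, the right-hand side indicates whether $u^{i+1}$ lies in $(i+1,a)$. Thus (T3) says that each item $u$ has the same triple $a(u)$ in all three stages. Writing $a(p_j)=(y_j,y_j,y_j)$, test (T4) says that $a(r_t)=a^t(y)$. Hence every placement that passes the tests comes from some $y\in Y^N$, and every $y$ gives such a placement.

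\smallskip\noindent\textbf{Costs.}
Let $c^\xi$ be zero on all edges of $G_0$ that meet no customer $r_t^1$. An edge at $r_t^1$ has cost zero if its other end is a label whose type does not violate equation $t$. All remaining edges have cost one.

Take a feasible route, and let $y$ come from its placement. A label adjacent to $r_t^1$ lies in the same block, so it has type $a^t(y)$. If this triple violates equation $t$, then both edges at $r_t^1$ have cost one. Each edge is counted in this way at most twice, so the route costs at least $\viol(\xi(y))\ge M/3$. This proves~(E1).

For $y\in Y_0$, the first block of $(1,a)$ contains $n_a$ customers of the form $r_t^1$ and at least $n_a+1$ labels. We can therefore choose a standard path in which both neighbors of each $r_t^1$ are labels of type $a^t(y)$. Join its ends to the depot and let $x^y$ be the resulting vector. It belongs to $\Pvrp(W,1)$ by Lemma~\ref{lemma:tests}, and its cost is $2\viol(\xi(y))$. This proves~(E2) with $\nu=2$.
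\end{proof}

\subsection{The main bounds}
\label{subsection:main}

We can now combine the two encodings with Proposition~\ref{prop:transfer}.

\begin{theorem}
\label{thm:approximate}
There are constants $\gamma>0$, $m_0$ and $n_0$ such that the following holds for all $m\ge m_0$ and $n\ge n_0$, in each of the cases
\begin{enumerate}[(a)]
\item $P=\Ptree(W)$ and $\beta=\min\{m,\log n\}$;
\item $P=\Pvrp(W,1)$ with $W=-W$, and $\beta=\log\min\{m,n\}$.
\end{enumerate}
There is a set $W$ of at most $m$ scenarios such that $P\ne\emptyset$ and, for every polyhedron $K\supseteq P$ with $\xc(K)\le2^{\gamma n\beta}$, some cost vector $c$ with entries in $\{0,1\}$ satisfies
\[
\min_{x\in P}c^\T x\ge\gamma n\qquad\text{and}\qquad\inf_{x\in K}c^\T x\le2^{-\gamma n\beta}.
\]
\end{theorem}
\begin{proof}
Let $N=\lfloor n/(35D)\rfloor$, so that $n/70\le M\le n/35$ for large $n$. Let $b$ be the largest even integer such that $8^b\le N$ and, in addition, $6b+3\le m$ in case~(a) or $90\cdot8^b\le m$ in case~(b). Then~\eqref{eq:parameters} holds. If $m_0$ and $n_0$ are large enough, then $b\ge\max\{8,b_0,\beta/12\}$. Take $W$ from Proposition~\ref{prop:trees} or Proposition~\ref{prop:routes}.

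We can choose an absolute constant $\gamma>0$ with $M/3\ge\gamma n$ and $\delta Nb/8\ge3\gamma n\beta$, and we may assume that $\gamma n_0\ge1$. The first inequality of the theorem follows from~(E1). For the second, Proposition~\ref{prop:transfer} gives a cost vector $c^\xi$ whose infimum over $K$ is at most $(2^{\gamma n\beta}+1)2^{-3\gamma n\beta}\le2^{-\gamma n\beta}$.
\end{proof}

The cost vectors in Theorem~\ref{thm:approximate} need not satisfy the triangle inequality. For metric costs we obtain a constant gap.

\begin{corollary}
\label{corollary:metric}
For $n$ sufficiently large, and for $P$ and $K$ as in Theorem~\ref{thm:approximate}, some cost vector $c'$ with entries in $\{1,2\}$ satisfies $\min_{x\in P}c'^\T x\ge(1+\gamma/2)\inf_{x\in K}c'^\T x$.
\end{corollary}
\begin{proof}
The coordinates of every point of $P$ have the same sum $n'\in\{n-1,n+1\}$. Adding this equation to $K$ does not increase its extension complexity. Apply Theorem~\ref{thm:approximate} to the resulting polyhedron, and add one to every entry of $c$. The minimum over $P$ is then at least $n'+\gamma n$, and the infimum over $K$ is at most $n'+1$.
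\end{proof}

We close with the worst-case size of ideal formulations.

\begin{theorem}
\label{thm:exact}
For all sufficiently large $n$ and all $m\ge1$,
\begin{align*}
\max_{|W|\le m}\xc(\Pfor(W))&=2^{\Theta(n\min\{m,\log n\})},\\
\max_{|W|\le m,\ k}\xc(\Pvrp(W,k))&=2^{\Theta(n\log(1+\min\{m,n\}))},
\end{align*}
where the second maximum is over nonempty polytopes. The second bound is unchanged if we require $k=1$ and $W=-W$. If we require all scenarios to be nonnegative, then both maxima are $2^{\Theta(n)}$, for every $m$.
\end{theorem}
\begin{proof}
The upper bounds are given by Proposition~\ref{prop:upper}. For $m\ge m_0$, Theorem~\ref{thm:approximate} rules out $K=P$, so $\xc(P)>2^{\gamma n\beta}$. Since $\Ptree(W)$ is a face of $\Pfor(W)$, this gives both lower bounds.

For $m<m_0$, and for nonnegative scenarios, we need only the bound $2^{\Omega(n)}$. If $W$ consists of the constant vector $1/2$, then $\Pfor(W)$ is the matching polytope of $G$. If $W=\{0\}$, then $\Pvrp(W,1)$ is the traveling salesman polytope of $G_0$. Both have extension complexity $2^{\Omega(n)}$ by~\cite{rothvoss17}.
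\end{proof}

\section{Concluding remarks}

Every GSEC relaxation has $2^{O(n)}$ inequalities, whatever its right-hand sides. For permutation invariant families, a formulation of this size can be ideal. For the families of~\cite{ota}, Theorem~\ref{thm:approximate} shows that the strongest right-hand sides, together with any additional variables and any fixed collection of $n^{o(n)}$ valid inequalities, can leave an exponentially large gap under $0/1$ costs. By Lemma~\ref{lemma:scheme}, the same size bounds apply to dynamic programs that are given by a scheme. They do not apply to methods that generate cuts for one objective function at a time.

Our scenarios have polynomial encoding length, but their common denominators are exponentially large. This is necessary when $m$ is small. If all entries lie in $[-1,1]$ and are multiples of $1/Q$, then the proof of Proposition~\ref{prop:upper} has at most $n2^n(2Q+1)^m$ signatures and gives formulations of size $2^{O(n+m\log(Q+1))}$. Two questions remain open: how large the metric gap in Corollary~\ref{corollary:metric} can be made, and whether the exponents in Theorem~\ref{thm:exact} also hold for semidefinite formulations.

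\end{document}
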